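\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\rm(\roman*)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\NN}{\mathbf{N}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
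\newcommand{\wnorm}[1]{\left\lVert#1\right\rVert_{\mu,\nu}}
\newcommand{\innp}[1]{\left\langle#1\right\rangle}

\begin{document}

\title{Exact Optimal Rates of Deterministic Simultaneous and Alternating Methods
for Composite Bilinear Strongly Convex-Strongly Concave Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the saddle function $g(x)+\varphi(x)+\innp{Kx,y}-\psi(y)-h(y)$. Here $g$ and $h$
are known and strongly convex with moduli $\mu,\nu>0$, the functions $\varphi$ and $\psi$ are
convex with $\ell_1$- and $\ell_2$-Lipschitz gradients, and $\norm{K}\le L$. A round evaluates
each of $\nabla\varphi$, $\nabla\psi$, $K$, $K^*$ once, either simultaneously ($p=1$) or in
two alternating groups ($p=2$). The optimal number of rounds has been known up to a constant
factor. We determine the optimal dimension-free linear rate of deterministic methods exactly.
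It is the number $\rho=e^{-\delta}\in(0,1)$ for which
\[
(\mu-\ell_1\theta)(\nu-\ell_2\theta)=L^2\sinh^2(\delta/p),\qquad
\theta=\frac{(1-\rho)^2}{\rho(2-\rho)},
\]
with both factors on the left positive. For every $N$, in dimension at least $3N+2$, the
minimax relative distance to the saddle-point after $N$ rounds, in the norm weighted by $\mu$
and $\nu$, lies between $\rho^N$ and $4\rho^N$ if $p=1$, and between $\rho^N$ and
$4\rho^{N-1/2}$ if $p=2$. The upper bounds come from a single-loop proximity mapping method
that is given the five constants. We also show that the optimal rate for computing the saddle
value is $\rho^2$, and we extend the distance bounds to any finite number of blocks.
\end{abstract}

{\small\noindent
{\bfseries 2020 Mathematics Subject Classification:}
Primary 90C25, 90C47; Secondary 47H05, 68Q25.

\noindent{\bfseries Keywords:}
Saddle-Point Problems, Proximity Mapping, Strong Convexity, Linear Convergence,
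Oracle Complexity}

\section{Introduction}

Let $\HH_1$ and $\HH_2$ be real Hilbert spaces. Fix $\mu,\nu,L\in\RR_{++}$ and
$\ell_1,\ell_2\in\RR_+$. Besides its usual inner product, $\HH_1\times\HH_2$ carries the norm
\[
\wnorm{(x,y)}^2:=\mu\norm{x}^2+\nu\norm{y}^2 .
\]
An \emph{instance} is a tuple $(g,h,\varphi,\psi,K)$ with the following properties.

\begin{assumption}\label{ass:basic}\leavevmode
\begin{itemize}
\item $g:\HH_1\to\RR\cup\{+\infty\}$ and $h:\HH_2\to\RR\cup\{+\infty\}$ are proper, lower
semicontinuous, and strongly convex with moduli $\mu$ and $\nu$.
\item $\varphi:\HH_1\to\RR$ and $\psi:\HH_2\to\RR$ are convex and differentiable, and their
gradients are Lipschitz continuous with constants $\ell_1$ and $\ell_2$.
\item $K:\HH_1\to\HH_2$ is linear and $\norm K\le L$.
\end{itemize}
\end{assumption}

The problem attached to an instance is
\begin{equation}\label{eq:problem}
\min_{x\in\HH_1}\ \max_{y\in\HH_2}\ f(x,y):=g(x)+\varphi(x)+\innp{Kx,y}-\psi(y)-h(y).
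\end{equation}
Its saddle operator is maximally monotone and strongly monotone. Hence $f$ has exactly one
saddle-point $z^*=(x^*,y^*)$, which is characterized by
\begin{equation}\label{eq:opt}
-\nabla\varphi(x^*)-K^*y^*\in\partial g(x^*),\qquad -\nabla\psi(y^*)+Kx^*\in\partial h(y^*).
\end{equation}

For $\varphi=\psi=0$, Ouyang \cite{Ouyang} gave sufficient conditions under which the iterates
and the function values of an alternating proximity mapping method converge linearly. We ask
for the best linear rate that any method can guarantee for these two quantities, and we ask it
in the presence of the smooth terms $\varphi$ and $\psi$.

A \emph{method} is a deterministic procedure that knows $g$, $h$ and the five constants. It may
compute with them freely, but it learns about $\varphi,\psi,K$ only from the four oracles
\[
u\mapsto(\varphi(u),\nabla\varphi(u)),\qquad v\mapsto(\psi(v),\nabla\psi(v)),\qquad
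u\mapsto Ku,\qquad v\mapsto K^*v .
\]
A \emph{round} calls each oracle once, and the four query points may differ. A round consists of
$p\in\{1,2\}$ \emph{steps}. All queries of a step are chosen before any of its answers is seen.
\begin{itemize}
\item A \emph{simultaneous} round ($p=1$) makes all four calls in one step.
\item An \emph{alternating} round ($p=2$) first calls the oracles of $K$ and $\psi$, which form
the partial gradient in $y$, and then those of $K^*$ and $\varphi$.
\end{itemize}
No linear span condition is imposed. For fixed $p$ and $N\ge1$, define
\[
\mathcal E_N:=\inf_{\text{methods}}\ \sup_{\wnorm{z^*}\le1}\wnorm{\hat z-z^*},\qquad
\mathcal V_N:=\inf_{\text{methods}}\ \sup_{\wnorm{z^*}\le1}|\hat f-f(x^*,y^*)| ,
\]
where the suprema run over instances, and the point $\hat z$ or the number $\hat f$ is returned
after $N$ rounds.

The function
\[
\Theta(r):=\frac{(1-r)^2}{r(2-r)}=\frac1{r(2-r)}-1
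\]
decreases from $+\infty$ to $0$ on $(0,1]$. We define $\delta>0$, $\rho:=e^{-\delta}$ and
$\theta:=\Theta(\rho)$ by
\begin{equation}\label{eq:rate}
(\mu-\ell_1\theta)(\nu-\ell_2\theta)=L^2\sinh^2(\delta/p),\qquad
\mu>\ell_1\theta,\quad \nu>\ell_2\theta .
\end{equation}
There is exactly one such $\delta$. Indeed, as $\delta$ grows from $0$, the left-hand side starts
at $\mu\nu$ and is nonincreasing until one of its factors vanishes, while the right-hand side
increases from $0$ to $+\infty$. The main results are as follows.
\begin{enumerate}
\item If both spaces have dimension at least $3N+2$, then (Theorem~\ref{thm:main})
\[
\rho^N\le\mathcal E_N\le4\rho^N\quad(p=1),\qquad
\rho^N\le\mathcal E_N\le4\rho^{N-1/2}\quad(p=2).
\]
In infinite dimension, the number of rounds needed for accuracy $\varepsilon$ is therefore
asymptotic to $\Gamma\ln(1/\varepsilon)$ as $\Gamma\to\infty$ and $\varepsilon\to0$
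(Corollary~\ref{cor:complexity}), where $\Gamma$ is the spectral norm
\begin{equation}\label{eq:Gamma}
\Gamma:=\norm{\begin{pmatrix}\sqrt{\ell_1/\mu}&L/(p\sqrt{\mu\nu})\\0&\sqrt{\ell_2/\nu}\end{pmatrix}} .
\end{equation}
Theorem~\ref{thm:blocks} gives the corresponding rate when $x$ and $y$ consist of several blocks.
\item In the same dimensions and for $N\ge2$, the quantity $\mathcal V_N$ lies between two
positive multiples of $\rho^{2N}$. The multiples depend on $p$ and the five constants but not on
$N$ (Theorem~\ref{thm:value}).
\end{enumerate}

Equation \eqref{eq:rate} says that the terms of $f$ draw additively on its strong convexity. To be
handled at rate $\rho$, a function with $\ell$-Lipschitz gradient uses up the amount $\ell\theta$
of the modulus of its block. The coupling uses up amounts in the two blocks whose product is
$L^2\sinh^2(\delta/p)$. For the upper bound, we replace each term by an affine model that needs no
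more than its share. For the lower bound, we realize all the shares along one common vector.

\subsection{Related work}

When $\varphi=\psi=0$, linear convergence of primal-dual proximal methods goes back to Chambolle
and Pock \cite{CP2011}; see also \cite{CP2016,Dirren}. The scheme in \cite{Ouyang} extrapolates
both variables. Ours does so too, but it extrapolates from the previous extrapolated point instead
of the previous iterate. Remark~\ref{rem:compare} compares the rates.

With smooth terms, Zhang, Hong and Zhang \cite{ZHZ} proved, for linear span methods, a lower bound
of order $\Gamma\ln(1/\varepsilon)$. This order is attained in \cite{JST,KGR,THO}. The oracles are
counted separately, again up to constant factors, in \cite{BK}, and multiblock problems are studied
in \cite{Nguyen}. A constant factor in the number of rounds leaves a gap between the upper and lower
error bounds that grows exponentially with $N$. For example, the guarantee of \cite{THO} has about
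$2(\sqrt{\ell_1/\mu}+\sqrt{\ell_2/\nu})+4L/\sqrt{\mu\nu}$ in place of $\Gamma$. Interpolation
conditions for computing worst cases of given methods on bilinearly coupled problems appear in
\cite{Krivchenko}. To our knowledge, the exact optimal rate was not known when a general smooth
convex term and a coupling are both present.

For the minimization of a single smooth strongly convex function the exact rate is known. It
equals $1-\sqrt{\mu/(\mu+\ell_1)}$, the solution of $\mu=\ell_1\Theta(\rho)$. The methods of Van Scoy,
Freeman and Lynch \cite{TMM} and of Taylor and Drori \cite{ITEM} attain it, and the matching lower
bound is due to Drori and Taylor \cite{DT}. See \cite{ProxITEM} for composite minimization.

Several of our tools come from these and older works. The combination of inequalities in
\eqref{eq:telescope} is the one used in \cite{ITEM,TMM}. Collecting inequalities in a quadratic
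function follows Nesterov's estimate sequences \cite{Nesterov}. Adding energy inequalities of
separate components is the principle of dissipativity theory \cite{LRP,Willems}. The recursion for
the coupling is a proximal relative of the cyclic Chebyshev method \cite{GV} and of the overrelaxed
method in \cite{CP2016}. Lemma~\ref{lem:chain} is a short variant of the construction in \cite{DT}.
Couplings built from a shift are classical (see \cite{ZHZ} and \cite[Lemma~E.5]{Nguyen}), and the
rotation argument in Proposition~\ref{prop:adversary} is that of Nemirovski and Yudin \cite{NY}.
The main new tool is Proposition~\ref{prop:model}. It gives a gradient model that uses only the
amount $\ell\theta$ against an arbitrary sequence of points, with the same weights as the coupling.

\subsection{Notation}

We write $\NN=\{0,1,\dots\}$, $\RR_+=[0,\infty)$ and $\RR_{++}=(0,\infty)$. The adjoint of $K$ is
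$K^*$, the subdifferential of $g$ is $\partial g$, and $\Prox_g:=(\Id+\partial g)^{-1}$. The
projection onto a nonempty closed convex set $C$ is $\Pro_C$. We refer to \cite{BC} for these
notions. An affine map has \emph{slope} $\lambda\in\RR$ if its linear part is $\lambda\Id$. The
following constants are used throughout:
\[
\omega:=\delta/p,\qquad \sigma:=\sinh\omega,\qquad \eta:=\sinh^2(\delta/2),\qquad
\Lambda:=\cosh^2(\delta/2)=1+\eta .
\]
Since $(1-\rho)^2/\rho=4\eta$, they satisfy
\begin{equation}\label{eq:const}
(2-\rho)\theta=4\eta,\qquad (2-\rho)\theta\Lambda=\sinh^2\delta,\qquad \eta\le\theta/2 .
\end{equation}

\subsection{Outline}

Section~\ref{sec:prelim} constructs the gradient models, the method, and the hard instances.
Section~\ref{sec:points} proves the results on the distance to the saddle-point, and
Section~\ref{sec:values} those on the saddle value.

\section{Preliminaries}\label{sec:prelim}

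\begin{fact}\label{fact:smooth}{\rm\cite[Theorem~2.1.5]{Nesterov}, \cite[Theorem~18.15]{BC}}
If $\varphi$ is a convex function on a real Hilbert space and $\nabla\varphi$ is $1$-Lipschitz, then
for all $u$ and $u'$,
\[
\varphi(u')\ge\varphi(u)+\innp{\nabla\varphi(u),u'-u}+\tfrac12\norm{\nabla\varphi(u')-\nabla\varphi(u)}^2 .
\]
\end{fact}

Take $s_1x$ and $s_2y$ as new variables, where $s_1^2=(\mu-\ell_1\theta)/\sigma$ and
$s_2^2=(\nu-\ell_2\theta)/\sigma$. This divides $\mu,\ell_1$ by $s_1^2$, divides $\nu,\ell_2$ by
$s_2^2$, and divides $L$ by $s_1s_2=L$. It preserves the rounds, the function values, the norm
$\wnorm\cdot$ and the rate $\rho$. In the constructions and proofs we may therefore assume that
\begin{equation}\label{eq:normal}
L=1,\qquad \mu=\sigma+\ell_1\theta,\qquad \nu=\sigma+\ell_2\theta .
\end{equation}

\subsection{Affine Models of a Gradient}

In this subsection $\varphi$ is a convex function with $\ell$-Lipschitz gradient on a real Hilbert
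space $\HH$, and $t\in\{0,\frac12\}$ is a time shift. Set $A_{-1}:=0$, $M:=(1+t)\theta\Lambda$, and
\begin{gather*}
\alpha_k:=\sinh((k+1-t)\delta),\qquad A_k:=\alpha_k^2,\qquad a_k:=A_k-A_{k-1}>0\qquad(k\ge0),\\
\beta_k:=\sinh\delta\,\sinh(2(k-t)\delta)\quad(k\ge1),\qquad B_k:=\textstyle\sum_{j=1}^k\beta_j\quad(k\ge0).
\end{gather*}
Define quadratic forms on $\HH\times\HH$ by
\[
Q_k(x,v):=M\norm x^2+B_k\innp{x,v+\theta x}-A_k\innp{v,x-v}\qquad(k\ge0).
\]

\begin{lemma}\label{lem:forms}
The following hold for all $x,v\in\HH$.
\begin{enumerate}
\item $A_0\le4M$, and $B_k<A_k$ for every $k\ge0$.
\item $Q_k(x,v)\ge\frac1{4A_k}\norm{(A_k+a_k)v-a_kx}^2$ for every $k\ge1$.
\item $Q_{k-1}(x,v)+\frac{\beta_k}2\innp{x,v+\theta x}\ge\theta\Lambda(1+A_{k-1})\norm x^2$ for every $k\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\beta_j=\sinh((j-t)\delta)\,[\sinh((j+1-t)\delta)-\sinh((j-1-t)\delta)]$, so the sum
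defining $B_k$ telescopes:
\begin{equation}\label{eq:B}
B_k=\sinh((k-t)\delta)\sinh((k+1-t)\delta)+\xi,\qquad \xi:=2t\eta .
\end{equation}
Note also that $A_k\ge\eta\ge\xi$ for $k\ge0$.

(i): By \eqref{eq:const}, $A_0\le\sinh^2\delta\le2\theta\Lambda\le4M$. By \eqref{eq:B}, $B_k$ equals
$\sinh(k\delta)\sinh((k+1)\delta)$ if $t=0$ and $\sinh^2(k\delta)$ if $t=\frac12$. In both cases
$B_k<A_k$.

(ii): For $r\in(0,1)$ we have the identity
\begin{multline}\label{eq:identity}
r\innp{x,v+\Theta(r)x}-\innp{v,x-v}-\tfrac14\norm{(2-r^2)v-(1-r^2)x}^2\\
=\tfrac14r^2(4-r^2)\norm{v+\Theta(r)x}^2 .
\end{multline}
Indeed, on either side the coefficients of $\norm v^2$, $\innp{x,v}$ and $\norm x^2$ are
\[
\frac{r^2(4-r^2)}4,\qquad\frac{r(2+r)(1-r)^2}2,\qquad\frac{(2+r)(1-r)^4}{4(2-r)} .
\]
Take $r=\alpha_{k-1}/\alpha_k$, multiply \eqref{eq:identity} by $A_k$, and use
$B_k=\alpha_k\alpha_{k-1}+\xi$. The difference of the two sides of (ii) becomes
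\begin{equation}\label{eq:diff}
c\norm{v+\Theta(r)x}^2+\xi\innp{x,v+\Theta(r)x}+\bigl(M-B_k(\Theta(r)-\theta)\bigr)\norm x^2,
\end{equation}
where $c=A_{k-1}(4-r^2)/4\ge3\eta/4$. The first two terms add up to at least
$-\frac{\xi^2}{4c}\norm x^2$, and $\frac{\xi^2}{4c}\le\frac{2t\eta}3\le\frac{t\theta\Lambda}3$.

For the third term, observe that $r\le\rho$, because $\sinh(s+\delta)\ge e^\delta\sinh s$. The
addition formula for $\sinh$ gives
$(\alpha_k-\alpha_{k-1})^2=\sinh^2\delta+4\eta\,\alpha_k\alpha_{k-1}$. Hence, by \eqref{eq:const},
\[
\alpha_k\alpha_{k-1}\Theta(r)=\frac{(\alpha_k-\alpha_{k-1})^2}{2-r}
\le\frac{\sinh^2\delta+4\eta\,\alpha_k\alpha_{k-1}}{2-\rho}=\theta\Lambda+\theta\alpha_k\alpha_{k-1}.
\]
Moreover $\alpha_k\alpha_{k-1}\ge\sinh(\delta/2)\sinh(3\delta/2)\ge3\eta$, so that
$B_k\le(1+\frac{2t}3)\alpha_k\alpha_{k-1}$. It follows that
$B_k(\Theta(r)-\theta)\le(1+\frac{2t}3)\theta\Lambda$. Since $M=(1+t)\theta\Lambda$, the expression
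\eqref{eq:diff} is nonnegative.

(iii): Write $A=A_{k-1}$. By \eqref{eq:B},
$B:=B_{k-1}+\beta_k/2=(B_{k-1}+B_k)/2=A(1+2\eta)+\xi$. The minimum over $v$ of the left-hand side of
(iii) is $\norm x^2$ times
\[
M+\theta B-\frac{(B-A)^2}{4A}=M+\theta A(1+2\eta)-A\eta^2+(\theta-\eta)\xi-\frac{\xi^2}{4A}.
\]
As $\eta\le\theta$ and $\xi^2/(4A)\le\xi/4\le t\theta\Lambda$, this is at least
$\theta\Lambda+\theta A(1+\eta)=\theta\Lambda(1+A)$.
\end{proof}

We now describe a procedure that receives arbitrary points $x^0,x^1,\dots$ of $\HH$ one at a time.
After receiving $x^{k-1}$, it evaluates $\nabla\varphi$ at one point $u_{k-1}$ and returns two affine
maps $G_k$ and $\widetilde G_k$. It maintains a quadratic function $E_k(x,v)$, in which $v$ stands
for a possible value of $\nabla\varphi(x)$.

Suppose first that $\ell=1$. Write $v_j:=\nabla\varphi(u_j)$, $q_j:=u_j-v_j$, $q_{-1}:=0$, and
\[
I_j(x,v):=\innp{v_j-v,\ A_jq_j-A_{j-1}q_{j-1}-a_j(x-v)} .
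\]
Start with $u_0:=x^0$ and $E_0(x,v):=M\norm{x-x^0}^2-I_0(x,v)$. For $k\ge1$ and $\beta>0$, put
\begin{equation}\label{eq:model}
\hat v_k(x):=\argmin_{v\in\HH}E_{k-1}(x,v),\qquad
G_k^\beta(x):=\hat v_k(x)+\frac1\beta(\nabla_xE_{k-1})(x,\hat v_k(x)),
\end{equation}
and return $G_k:=G_k^{\beta_k}$ and $\widetilde G_k:=G_k^{\beta_k/2}$. When $x^k$ arrives, set
\begin{align}
u_k&:=\frac{A_{k-1}\bigl(q_{k-1}+\hat v_k(x^k)\bigr)+a_kx^k}{A_k},\label{eq:query}\\
E_k(x,v)&:=E_{k-1}(x,v)+\beta_k\innp{G_k(x^k)-v+\theta(x^k-x),\,x^k-x}-I_k(x,v).\label{eq:E}
\end{align}
By induction, the homogeneous quadratic part of $E_k$ is $Q_k$. Its coefficient of $\norm v^2$ is
$A_k>0$, so \eqref{eq:model} is well defined. The linear part of $E_k$ consists of two vectors, and its
constant term is never used. Thus each update forms a fixed number of linear combinations of vectors.

For general $\ell>0$ we apply the procedure to $\varphi/\ell$ and multiply the returned maps by $\ell$.
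For $\ell=0$ both maps are the constant $\nabla\varphi(x^0)$.

\begin{proposition}\label{prop:model}
Let $x^*\in\HH$. For an affine map $G$, a point $x\in\HH$ and $k\ge0$, set
\begin{align*}
m(G,x)&:=\innp{G(x)-\nabla\varphi(x^*)+\ell\theta(x-x^*),\,x-x^*},\\
T_k&:=(1+t)\ell\theta\Lambda\norm{x^0-x^*}^2+\sum_{j=1}^k\beta_j\,m(G_j,x^j).
\end{align*}
\begin{enumerate}
\item The maps $G_k$ and $\widetilde G_k$ have nonnegative slopes, which are positive if $\ell>0$.
\item $T_k\ge0$ for every $k\ge0$.
\item For every $k\ge1$ and every $x'\in\HH$,
\[
T_{k-1}+\tfrac12\beta_k\,m(\widetilde G_k,x')\ge\ell\theta\Lambda\cosh^2((k-t)\delta)\norm{x'-x^*}^2 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The case $\ell=0$ is trivial, and by scaling we may take $\ell=1$.

Let $k\ge1$, $\beta>0$, $x'\in\HH$ and $v'=\hat v_k(x')$. Write $\Delta x=x-x'$ and $\Delta v=v-v'$. Then
\begin{multline}\label{eq:centre}
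E_{k-1}(x,v)+\beta\innp{G_k^\beta(x')-v+\theta(x'-x),\,x'-x}\\
=E_{k-1}(x',v')+Q_{k-1}(\Delta x,\Delta v)+\beta\innp{\Delta x,\Delta v+\theta\Delta x},
\end{multline}
because, by \eqref{eq:model}, the gradient of the left-hand side vanishes at $(x',v')$.

We claim that $E_k\ge0$ on $\HH\times\HH$ for every $k$. By Lemma~\ref{lem:forms}(i),
\[
E_0(x,v)=M\norm{x^0-x}^2-A_0\innp{v_0-v,x^0-x}+A_0\norm{v_0-v}^2\ge0 .
\]
Let $k\ge1$ and assume $E_{k-1}\ge0$. Take $x'=x^k$ and $\beta=\beta_k$, and put $\zeta=v_k-v'$. By
\eqref{eq:query},
\[
I_k(x,v)=\innp{\zeta-\Delta v,\,-A_k\zeta-a_k(\Delta x-\Delta v)} .
\]
Together with \eqref{eq:E} and \eqref{eq:centre}, this gives
\begin{align*}
E_k(x,v)&=E_{k-1}(x',v')+Q_k(\Delta x,\Delta v)+A_k\norm\zeta^2-\innp{\zeta,(A_k+a_k)\Delta v-a_k\Delta x}\\
&\ge Q_k(\Delta x,\Delta v)-\frac1{4A_k}\norm{(A_k+a_k)\Delta v-a_k\Delta x}^2 .
\end{align*}
The claim now follows from Lemma~\ref{lem:forms}(ii).

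(i): The slope of $\hat v_k$ is $(A_{k-1}-B_{k-1})/(2A_{k-1})$, which is positive by
Lemma~\ref{lem:forms}(i). The map $x\mapsto(\nabla_xE_{k-1})(x,\hat v_k(x))$ is the gradient of
$\min_vE_{k-1}(\cdot,v)$. This is a nonnegative quadratic function whose Hessian is a multiple of $\Id$,
so its gradient has nonnegative slope.

(ii): Put $v^*=\nabla\varphi(x^*)$, $q^*=x^*-v^*$, $\Psi_{-1}=0$, and
\[
\Psi_j:=\varphi(u_j)-\varphi(x^*)-\innp{v^*,u_j-x^*}-\tfrac12\norm{v_j-v^*}^2\qquad(j\ge0).
\]
Apply Fact~\ref{fact:smooth} with $(u,u')=(x^*,u_j)$, with $(u_j,x^*)$ and, for $j\ge1$, with
$(u_j,u_{j-1})$. After expanding the squares, these three inequalities read
\[
\Psi_j\ge0,\qquad \innp{v_j-v^*,q_j-q^*}\ge\Psi_j,\qquad \innp{v_j-v^*,q_j-q_{j-1}}\ge\Psi_j-\Psi_{j-1}.
\]
Consequently,
\begin{equation}\label{eq:telescope}
I_j(x^*,v^*)=\innp{v_j-v^*,\,A_{j-1}(q_j-q_{j-1})+a_j(q_j-q^*)}\ge A_j\Psi_j-A_{j-1}\Psi_{j-1}.
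\end{equation}
Summing over $j$, we obtain
\begin{equation}\label{eq:TE}
T_k=E_k(x^*,v^*)+\sum_{j=0}^kI_j(x^*,v^*)\ge E_k(x^*,v^*)\ge0 .
\end{equation}

(iii): Use \eqref{eq:TE} for $k-1$, and then \eqref{eq:centre} with $\beta=\beta_k/2$ and
$(x,v)=(x^*,v^*)$. The result follows from $E_{k-1}(x',v')\ge0$ and Lemma~\ref{lem:forms}(iii), since
$1+A_{k-1}=\cosh^2((k-t)\delta)$.
\end{proof}

\subsection{The Proximity Mapping Method}\label{sec:method}

Number the steps $n=1,2,\dots$, so that $N$ rounds consist of $pN$ steps. For $p=1$ let $P_n:=\Id$. For
$p=2$ let $P_n(x,y):=(0,y)$ if $n$ is odd and $P_n(x,y):=(x,0)$ if $n$ is even. A block is \emph{active}
at step $n$ if $P_n$ retains it. The operator $S(x,y):=(K^*y,-Kx)$ satisfies
\[
S^*=-S,\qquad \norm S\le1,\qquad SP_{n-1}=P_nS .
\]
For $n\ge-1$ define
\[
\gamma_n:=\sqrt{\frac{\sinh\delta}{2\cosh\omega}}\times
\begin{cases}\cosh((n+1)\omega),&n\text{ even},\\ \sinh((n+1)\omega),&n\text{ odd},\end{cases}
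\]
and for $n\ge1$ let $b_n:=\sinh\delta\,\sinh(2n\omega)$. Then $\gamma_{-1}=0$. The sum
$\gamma_n+\gamma_{n-2}$ equals $2\gamma_0\cosh(n\omega)$ for even $n$ and $2\gamma_0\sinh(n\omega)$ for
odd $n$. The addition formulas thus give, for $n\ge1$,
\begin{equation}\label{eq:gamma}
\gamma_n-\gamma_{n-2}=2\sigma\gamma_{n-1},\qquad 2\gamma_{n-1}(\gamma_n+\gamma_{n-2})=b_n,\qquad
\gamma_n+\gamma_{n-2}\ge2\gamma_0\sinh(n\omega).
\end{equation}
Furthermore, $\gamma_0^2=\frac12\sigma\cosh\delta$ for $p=1$ and $\gamma_0^2=\sigma\Lambda$ for $p=2$. In both cases,
\begin{equation}\label{eq:gamma0}
\tfrac p2\,\sigma\Lambda\le\gamma_0^2\le\sigma\Lambda .
\end{equation}

Let $z^0=(x^0,y^0)$ be a starting point. We run one gradient model for $\varphi$, started at $x^0$ with
$t=0$, and one for $\psi$, started at $y^0$ with $t=(p-1)/2$. If a block is active for the $k$th time at
step $n$, then
\begin{equation}\label{eq:match}
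(k-t)\delta=n\omega\qquad\text{and}\qquad\beta_k=b_n .
\end{equation}
At that step we write $G^\varphi,\widetilde G^\varphi$ or $G^\psi,\widetilde G^\psi$ for the maps
$G_k,\widetilde G_k$ of its model.

Set $\bar z^0:=P_0z^0$ and $\bar z^{-1}:=0$. Step $n$ forms the affine map
\begin{subequations}\label{eq:method}
\begin{equation}
C_n(z):=S\bar z^{n-1}+\frac{\gamma_{n-2}}{\gamma_{n-1}}(z-\bar z^{n-2})\qquad(z\in\ran P_n).
\end{equation}
It then computes the point $z^n=(x,y)\in\ran P_n$ whose active blocks solve the respective inclusions
\begin{equation}\label{eq:prox}
0\in\partial g(x)+G^\varphi(x)+[C_n(z^n)]_1,\qquad 0\in\partial h(y)+G^\psi(y)+[C_n(z^n)]_2 ,
\end{equation}
where $[\cdot]_i$ is the component in $\HH_i$. Finally it passes the active blocks of $z^n$ to their
models and extrapolates:
\begin{equation}\label{eq:extra}
\bar z^n:=z^n+\frac{\gamma_{n-2}}{\gamma_n}(z^n-\bar z^{n-2}).
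\end{equation}
\end{subequations}

The affine part of each inclusion in \eqref{eq:prox} involves only its own block and has a slope
$\lambda\ge0$. If $\lambda>0$, the inclusion is solved by one evaluation of $\Prox_{g/\lambda}$ or
$\Prox_{h/\lambda}$. The case $\lambda=0$ occurs only when $n=1$ and the Lipschitz constant of the block
is zero; the inclusion is then uniquely solvable by strong convexity. Step $n$ needs $S\bar z^{n-1}$ and
one gradient for each active block, all at points known before the step. So \eqref{eq:method} respects
the definition of a round.

Let $\tilde z^n\in\ran P_n$ be the solution of \eqref{eq:prox} with $\widetilde G^\varphi,\widetilde G^\psi$
in place of $G^\varphi,G^\psi$. It needs no further oracle call and does not enter the recursion. The
\emph{output} after $N$ rounds is
\[
\hat z_N=(\hat x_N,\hat y_N):=\begin{cases}\tilde z^N,&p=1,\\ \tilde z^{2N-1}+\tilde z^{2N},&p=2.\end{cases}
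\]

\subsection{Properties of Iteration Points}

The next lemma is the counterpart of Proposition~\ref{prop:model} for the coupling.

\begin{lemma}\label{lem:coupling}
Put $\bar d_n:=\bar z^n-P_nz^*$, and define
\begin{align*}
W_n&:=\gamma_n^2\norm{\bar d_n}^2+\gamma_{n-1}^2\norm{\bar d_{n-1}}^2
+2\gamma_n\gamma_{n-1}\innp{\bar d_n,S\bar d_{n-1}}&&(n\ge0),\\
c_n(z)&:=\innp{C_n(z)-P_nSz^*+\sigma(z-P_nz^*),\,z-P_nz^*}&&(n\ge1).
\end{align*}
Then $W_0=\gamma_0^2\norm{P_0(z^0-z^*)}^2$, and the following hold for every $n\ge1$.
\begin{enumerate}
\item $W_n=W_{n-1}+b_nc_n(z^n)$.
\item $W_{n-1}+\frac12b_nc_n(z)\ge\gamma_0^2\sinh^2(n\omega)\norm{z-P_nz^*}^2$ for every $z\in\ran P_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The formula for $W_0$ holds because $\gamma_{-1}=0$.

(i): Let $d=z^n-P_nz^*$ and $d_\pm=\gamma_n\bar d_n\pm\gamma_{n-2}\bar d_{n-2}$. Since $P_{n-2}=P_n$,
equation \eqref{eq:extra} gives $(\gamma_n+\gamma_{n-2})d=d_+$. By the first identity in \eqref{eq:gamma},
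\begin{align*}
2\gamma_{n-1}\bigl(C_n(z^n)-P_nSz^*+\sigma d\bigr)
&=2\gamma_{n-1}S\bar d_{n-1}+2\gamma_{n-2}(d-\bar d_{n-2})+(\gamma_n-\gamma_{n-2})d\\
&=2\gamma_{n-1}S\bar d_{n-1}+d_- .
\end{align*}
Take the inner product of these two equations. By the second identity in \eqref{eq:gamma} and $S^*=-S$,
\[
b_nc_n(z^n)=\innp{2\gamma_{n-1}S\bar d_{n-1}+d_-,\,d_+}=W_n-W_{n-1}.
\]

(ii): The proof of (i) does not use \eqref{eq:prox}. We may therefore replace $z^n$ by $z$, and redefine
$\bar z^n$ and $W_n$ accordingly. The left-hand side of (ii) then equals
\[
\tfrac12(W_n+W_{n-1})=\gamma_{n-1}^2\norm{\bar d_{n-1}}^2+\gamma_{n-1}\innp{S\bar d_{n-1},d_-}
+\tfrac14\norm{d_-}^2+\tfrac14\norm{d_+}^2 .
\]
The first three terms have a nonnegative sum because $\norm S\le1$. The last one equals
$\frac14(\gamma_n+\gamma_{n-2})^2\norm d^2$, and \eqref{eq:gamma} completes the proof.
\end{proof}

\subsection{Hard Instances}

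Let $(e_j)_{j\in\NN}$ be the standard basis of $\ell^2(\NN)$. Put $V_0:=\{0\}$,
$V_k:=\operatorname{span}\{e_0,\dots,e_{k-1}\}$, and $w:=(\rho^j)_{j\in\NN}$. The distance from $w$ to
$V_N$ is $\rho^N\norm w$.

\begin{lemma}\label{lem:chain}
There is a convex function $\phi$ on $\ell^2(\NN)$ with $1$-Lipschitz gradient such that
$\nabla\phi(w)=-\theta w$ and $\nabla\phi(V_k)\subseteq V_{k+1}$ for every $k\in\NN$.
\end{lemma}

\begin{proof}
Let $b:=(1+\theta)w$ and
\[
C:=\Bigl\{\lambda\in\ell^2(\NN):\ \lambda\ge0,\ \ \sum_{j\ge k}\lambda_j\le\frac{\theta\rho^k}{1-\rho}
\ \text{ for all }k\in\NN\Bigr\}.
\]
This set is closed and convex, and it contains $\theta w$. The function
$\phi(x):=\max_{\lambda\in C}\bigl(\innp{\lambda,b-x}-\frac12\norm\lambda^2\bigr)$ is convex, and
$\nabla\phi(x)=-\Pro_C(b-x)$. Thus $\nabla\phi$ is $1$-Lipschitz and $\nabla\phi(w)=-\theta w$.

Let $x\in V_k$ and $\lambda=\Pro_C(b-x)$, and suppose that $\lambda_j>0$ for some $j>k$. The point
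$\lambda+\lambda_j(e_k-e_j)$ lies in $C$, because none of its tail sums exceeds that of $\lambda$. Since
$x_k=x_j=0$, the variational inequality of the projection gives $b_k-\lambda_k\le b_j-\lambda_j$. On the
other hand, $\theta=(1+\theta)(1-\rho)^2$, and so
\[
b_k-\lambda_k\ge(1+\theta)\rho^k-\frac{\theta\rho^k}{1-\rho}=(1+\theta)\rho^{k+1}\ge b_j>b_j-\lambda_j .
\]
This contradiction shows that $\lambda\in V_{k+1}$.
\end{proof}

Let $D$ be the shift $De_j=e_{j+1}$. Then $Dw=(w-e_0)/\rho$ and $D^*w=\rho w$. Define
\[
\begin{array}{llll}
K_0:=\frac12(D-D^*),&\kappa_1:=\sinh\delta,&\kappa_2:=\sinh\delta&\text{if }p=1,\\[3pt]
K_0:=\frac12(D-\Id),&\kappa_1:=\frac12(1-\rho),&\kappa_2:=\frac12(\rho^{-1}-1)&\text{if }p=2.
\end{array}
\]
In both cases $\norm{K_0}\le1$ and
\begin{equation}\label{eq:K0}
K_0^*w\in-\kappa_1w+\RR e_0,\qquad K_0w\in\kappa_2w+\RR e_0,\qquad\kappa_1\kappa_2=\sigma^2 .
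\end{equation}
Moreover, $K_0$ and $K_0^*$ map $V_k$ into $V_{k+1}$, and $K_0^*V_k\subseteq V_k$ if $p=2$.

Fix a scale $\tau>0$, and let $\tau_i:=\tau\sqrt{\kappa_i}$, $x^\circ:=\tau_1w$, $y^\circ:=\tau_2w$. Put
\[
\varphi_0(x):=\ell_1\tau_1^2\,\phi(x/\tau_1)+\lambda_1\innp{e_0,x},\qquad
\psi_0(y):=\ell_2\tau_2^2\,\phi(y/\tau_2)+\lambda_2\innp{e_0,y}.
\]
We have $\sigma\tau_1=\kappa_1\tau_2$ and $\sigma\tau_2=\kappa_2\tau_1$. By \eqref{eq:normal},
\eqref{eq:K0} and Lemma~\ref{lem:chain}, we can therefore choose $\lambda_1,\lambda_2\in\RR$ such that
\begin{equation}\label{eq:hardopt}
\mu x^\circ+\nabla\varphi_0(x^\circ)+K_0^*y^\circ=0,\qquad \nu y^\circ+\nabla\psi_0(y^\circ)-K_0x^\circ=0 .
\end{equation}
The gradients $\nabla\varphi_0$ and $\nabla\psi_0$ are $\ell_1$- and $\ell_2$-Lipschitz, and they map
$V_k$ into $V_{k+1}$. Their values at $0$ are proportional to $\tau$.

\begin{proposition}\label{prop:adversary}
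Let $N\ge1$, let $\HH_1$ and $\HH_2$ have dimension at least $3N+2$, and let $Y:=V_N+\RR w$. For every
method with $N$ rounds there are linear isometries $U_i:Y\to\HH_i$ such that the instance
\[
g=\tfrac\mu2\norm\cdot^2,\quad h=\tfrac\nu2\norm\cdot^2,\quad\varphi=\varphi_0\circ U_1^*,\quad
\psi=\psi_0\circ U_2^*,\quad K=U_2\Pro_YK_0U_1^*
\]
has the following properties.
\begin{enumerate}
\item Its saddle-point is $(U_1x^\circ,U_2y^\circ)$.
\item For $i\in\{1,2\}$, every query point in $\HH_i$ is mapped into $V_N$ by $U_i^*$. The same holds for
the $\HH_i$-component of the output, if the output is a point. Every vector of $\HH_i$ returned by an
oracle lies in $U_iV_N$.
\end{enumerate}
\end{proposition}

\begin{proof}
For any isometries the data satisfy Assumption~\ref{ass:basic}, and (i) follows by applying $U_1\Pro_Y$
and $U_2\Pro_Y$ to the two equations in \eqref{eq:hardopt}.

For (ii) we construct the isometries while the method runs. Let $e'$ be a unit vector of $Y$ orthogonal
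to $V_N$, and call the vectors $U_ie_0,\dots,U_ie_{N-1},U_ie'$ the columns of $U_i$. In round $k$, just
before answering the step that returns vectors of $\HH_i$, choose the column $U_ie_{k-1}$. Take it to be a
unit vector orthogonal to the earlier columns of $U_i$ and to all points of $\HH_i$ queried so far,
including those of the current step. After round $N$, choose $U_ie'$ orthogonal to the earlier columns, the
queries and the output. Each choice imposes at most $N+2N+1$ linear conditions, so it is possible.

Suppose that $u\in\HH_i$ is queried when $j$ columns of $U_i$ have been chosen. All later columns are
orthogonal to $u$. Hence $U_i^*u$ is already determined and belongs to $V_j$. In round $k$ we have
$j=k-1$, except for the query to $K^*$ when $p=2$, where $j=k$. By the mapping properties of
$\nabla\varphi_0$, $\nabla\psi_0$, $K_0$ and $K_0^*$, every vector of $\HH_i$ returned in round $k$ lies in
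$U_iV_k$. All answers, including the function values, thus depend only on columns that have already been
chosen. So they agree with the final instance.
\end{proof}

\section{Optimal Linear Convergence of Iteration Points}\label{sec:points}

Let $s_1^*\in\partial g(x^*)$ and $s_2^*\in\partial h(y^*)$ be the subgradients in \eqref{eq:opt}. Write
$\tilde z^n=(\tilde x,\tilde y)$. If $x$ is active at step $n$, set
\begin{equation}\label{eq:slack}
\tilde s_1:=-\widetilde G^\varphi(\tilde x)-[C_n(\tilde z^n)]_1\in\partial g(\tilde x),\qquad
\Delta_{n,1}:=\innp{\tilde s_1-s_1^*,\tilde x-x^*}-\mu\norm{\tilde x-x^*}^2 .
\end{equation}
If $y$ is active, define $\Delta_{n,2}$ in the same way from $h$, $\psi$ and $\nu$. For an inactive block
set $\Delta_{n,i}:=0$. These numbers are nonnegative, because $\partial g$ and $\partial h$ are strongly
monotone with constants $\mu$ and $\nu$.

\begin{proposition}\label{prop:upper}
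Run the method \eqref{eq:method} on any instance, and let $R:=\wnorm{z^0-z^*}$.
\begin{enumerate}
\item For every $n\ge1$,
\[
b_n(\Delta_{n,1}+\Delta_{n,2})+p\Lambda\sinh^2(n\omega)\wnorm{\tilde z^n-P_nz^*}^2\le3\Lambda R^2 .
\]
\item For every $N\ge1$,
\[
\wnorm{\hat z_N-z^*}\le\frac{\sqrt3\,R}{\sinh\bigl((N-\frac{p-1}2)\delta\bigr)} .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i): Let $m^\varphi,T^\varphi$ and $m^\psi,T^\psi$ be the quantities of Proposition~\ref{prop:model} for
the two models, with reference points $x^*$ and $y^*$. Let $\Phi_n$ be the sum of $W_n$ and of the values
of $T^\varphi$ and $T^\psi$ after step $n$. By \eqref{eq:normal}, \eqref{eq:gamma0} and $t\le\frac12$,
\[
\Phi_0\le\tfrac32\Lambda R^2 .
\]
Since $\mu=\sigma+\ell_1\theta$ and $\nu=\sigma+\ell_2\theta$, the definitions of $c_n$, $m$ and
$\Delta_{n,i}$ give
\begin{equation}\label{eq:balance}
c_n(\tilde z^n)+m^\varphi(\widetilde G^\varphi,\tilde x)+m^\psi(\widetilde G^\psi,\tilde y)
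=-\Delta_{n,1}-\Delta_{n,2}\le0,
\end{equation}
where the term $m$ of an inactive block is omitted. The same computation with $z^n,G^\varphi,G^\psi$ in
place of $\tilde z^n,\widetilde G^\varphi,\widetilde G^\psi$ shows that the corresponding sum is
nonpositive as well. By \eqref{eq:match} and Lemma~\ref{lem:coupling}(i), that sum multiplied by $b_n$ is
$\Phi_n-\Phi_{n-1}$. Hence $(\Phi_n)_{n\in\NN}$ is nonincreasing.

Now add $b_n/2$ times \eqref{eq:balance} to $\Phi_{n-1}$. Apply Lemma~\ref{lem:coupling}(ii) to the
coupling, Proposition~\ref{prop:model}(iii) to the active blocks, and Proposition~\ref{prop:model}(ii) to
an inactive block. In the resulting lower bound, the squared error of an active block $i$ has the
coefficient
\[
\gamma_0^2\sinh^2(n\omega)+\ell_i\theta\Lambda\cosh^2(n\omega)\ge\tfrac p2\Lambda\sinh^2(n\omega)(\sigma+\ell_i\theta),
\]
where we used \eqref{eq:gamma0} and \eqref{eq:match}. Therefore
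\[
\Phi_{n-1}-\tfrac12b_n(\Delta_{n,1}+\Delta_{n,2})\ge\tfrac p2\Lambda\sinh^2(n\omega)\wnorm{\tilde z^n-P_nz^*}^2 ,
\]
and (i) follows from $\Phi_{n-1}\le\Phi_0$.

(ii): For $p=1$, take $n=N$ in (i). For $p=2$, part (i) with $n=2N-1$ and with $n=2N$ bounds each of
$\nu\norm{\hat y_N-y^*}^2$ and $\mu\norm{\hat x_N-x^*}^2$ by $\frac32R^2/\sinh^2((N-\frac12)\delta)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\mu,\nu,L>0$, $\ell_1,\ell_2\ge0$, $p\in\{1,2\}$ and $N\ge1$, and let $\rho$ be given by
\eqref{eq:rate}. If $\HH_1$ and $\HH_2$ have dimension at least $3N+2$, then the minimax error of
deterministic methods with $N$ rounds satisfies
\[
\rho^N\le\mathcal E_N\le4\rho^{\,N-(p-1)/2}.
\]
The upper bound holds in every dimension.
\end{theorem}

\begin{proof}
Put $s=(N-\frac{p-1}2)\delta$. If $e^s\le4$, the output $0$ has error at most $1\le4e^{-s}$. Otherwise
$\sinh s\ge\frac{15}{32}e^s$, and by Proposition~\ref{prop:upper}(ii) the method \eqref{eq:method} with
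$z^0=0$ has error at most $\frac{32\sqrt3}{15}e^{-s}\le4e^{-s}$.

For the lower bound, choose $\tau$ such that $\mu\norm{x^\circ}^2+\nu\norm{y^\circ}^2=1$. Given a method,
take the instance of Proposition~\ref{prop:adversary}, for which $\wnorm{z^*}=1$. Let $(\hat x,\hat y)$ be
the output. Since $U_1^*\hat x\in V_N$,
\[
\norm{\hat x-x^*}\ge\norm{U_1^*\hat x-x^\circ}\ge\rho^N\norm{x^\circ} .
\]
In the same way $\norm{\hat y-y^*}\ge\rho^N\norm{y^\circ}$, so the error is at least $\rho^N$.
\end{proof}

\begin{corollary}\label{cor:complexity}
Let $\HH_1$ and $\HH_2$ be infinite-dimensional, let $\varepsilon\in(0,1)$, and let $N(\varepsilon)$ be the
least $N$ with $\mathcal E_N\le\varepsilon$. Then
\[
\frac{\ln(1/\varepsilon)}\delta\le N(\varepsilon)\le\frac{\ln(4/\varepsilon)}\delta+\frac32
\qquad\text{and}\qquad\Bigl|\frac1\delta-\Gamma\Bigr|\le C_0,
\]
where $\Gamma$ is defined in \eqref{eq:Gamma} and $C_0$ is an absolute constant.
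\end{corollary}

\begin{proof}
The bounds on $N(\varepsilon)$ follow from Theorem~\ref{thm:main}. Let
\[
X:=\begin{pmatrix}a&c\\0&b\end{pmatrix},\qquad a:=\sqrt{\ell_1\theta/\mu},\quad b:=\sqrt{\ell_2\theta/\nu},\quad
c:=\frac{L\sinh(\delta/p)}{\sqrt{\mu\nu}} .
\]
By \eqref{eq:rate}, $a,b<1$ and $c^2=(1-a^2)(1-b^2)$. So $X^{\top}X$ has trace $1+a^2b^2$ and determinant
$a^2b^2$, which gives $\norm X=1$. The spectral norm of a nonnegative matrix is monotone in its entries.
Comparing $X$ with the matrix in \eqref{eq:Gamma}, we see that $\Gamma$ lies between
$\Theta(e^{-\delta})^{-1/2}$ and $(p\sinh(\delta/p))^{-1}$. The difference between either of these and
$1/\delta$ is continuous in $\delta>0$, is bounded near $0$ by Taylor's formula, and tends to $0$ as
$\delta\to\infty$. It is therefore bounded.
\end{proof}

\begin{remark}\label{rem:compare}\leavevmode
\begin{enumerate}
\item In the hard instances, $g$ and $h$ are multiples of the squared norm. So Theorem~\ref{thm:main} also
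holds for the smooth class $f_1(x)+\innp{Kx,y}-f_2(y)$ of \cite{JST,KGR,THO}, where $f_1$ and $f_2$ are
$\mu$- and $\nu$-strongly convex with $(\mu+\ell_1)$- and $(\nu+\ell_2)$-Lipschitz gradients. In particular,
constraints and proximable terms do not change the optimal rate.
\item By \eqref{eq:Gamma}, alternation has to leading order the same effect as halving $L$. It does not
reduce the contribution of $\ell_1$ and $\ell_2$.
\item Let $\ell_1=\ell_2=0$, $p=2$ and $\norm K=L$. The conditions of \cite[Corollaries~3.1 and~3.2]{Ouyang}
on the parameter $\alpha$ imply $L^2(1-\alpha)^2<4\alpha\mu\nu$, that is, $\alpha>\rho$. The proofs there
bound the squared distance by $O(\alpha^N)$, whereas the optimal order is $\rho^{2N}$.
\item In infinite dimension, the proof of the lower bound remains valid if each step may call its oracles
at any finite number of points. We make no claim about randomized methods or about other orders of the
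calls, such as four consecutive calls that each use the previous answer.
\end{enumerate}
\end{remark}

The same argument applies to several blocks. Let $I$ and $J$ be disjoint nonempty finite sets, and consider
\[
f(x,y)=\sum_{i\in I}(g_i+\varphi_i)(x_i)+\sum_{j\in J}\sum_{i\in I}\innp{K_{ji}x_i,y_j}-\sum_{j\in J}(g_j+\varphi_j)(y_j).
\]
For $i\in I\cup J$, the known function $g_i$ is proper, lower semicontinuous and strongly convex with
modulus $\mu_i>0$, and $\varphi_i$ is convex with $\ell_i$-Lipschitz gradient. We assume
$\norm{K_{ji}}\le L_{ji}$, where the matrix $(L_{ji})$ has no zero row or column. A round calls each
gradient, each $K_{ji}$ and each $K_{ji}^*$ once. For $p=2$, the calls that return vectors in the
$y$-blocks come first. Define $\mathcal E_N$ as before, with the squared norm of block $i$ weighted by $\mu_i$.

\begin{theorem}\label{thm:blocks}
There is a unique $\delta>0$ such that the numbers $m_i:=\mu_i-\ell_i\Theta(e^{-\delta})$, $i\in I\cup J$,
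are positive and
\[
\sinh(\delta/p)\,\Bigl\lVert\bigl(L_{ji}/\sqrt{m_im_j}\bigr)_{j\in J,\,i\in I}\Bigr\rVert=1
\]
in the spectral norm. If all blocks are infinite-dimensional and $\rho:=e^{-\delta}$, then
$\rho^N\le\mathcal E_N\le4\rho^{N-(p-1)/2}$ for every $N\ge1$.
\end{theorem}

\begin{proof}
On the interval where all $m_i$ are positive, the left-hand side is continuous and strictly increasing in
$\delta$. It runs from $0$ to $+\infty$, because no row or column vanishes. This gives $\delta$. Rescale each
block so that $m_i=\sigma$, as in \eqref{eq:normal}. The rescaled matrix $(L_{ji})$ then has norm $1$.

Consequently the block operator $K=(K_{ji})$ has norm at most $1$. Run \eqref{eq:method} with one gradient
model per block, using $t=0$ on $I$ and $t=(p-1)/2$ on $J$. In the proof of Proposition~\ref{prop:upper},
the sums $\Phi_n$ and \eqref{eq:balance} now contain one model term per block, and each term is estimated
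as before. This proves the upper bound.

For the lower bound, the Perron--Frobenius theorem provides nonnegative numbers $(\pi_i)_{i\in I\cup J}$,
not all zero, with $\sum_{i\in I}L_{ji}\pi_i=\pi_j$ for $j\in J$ and $\sum_{j\in J}L_{ji}\pi_j=\pi_i$ for
$i\in I$. Put $\tau_i=\pi_i\sqrt{\kappa_1}$ on $I$ and $\tau_j=\pi_j\sqrt{\kappa_2}$ on $J$. Then
\[
\sigma\tau_i=\kappa_1\sum_{j\in J}L_{ji}\tau_j\quad(i\in I),\qquad
\sigma\tau_j=\kappa_2\sum_{i\in I}L_{ji}\tau_i\quad(j\in J).
\]
Take $K_{ji}=L_{ji}K_0$, $g_i=\frac{\mu_i}2\norm\cdot^2$ and
$\varphi_i=\ell_i\tau_i^2\phi(\cdot/\tau_i)+\lambda_i\innp{e_0,\cdot}$, omitting the first term if
$\tau_i=0$. As in \eqref{eq:hardopt}, suitable numbers $\lambda_i$ make $(\tau_iw)_{i\in I\cup J}$ the
saddle-point, and we scale $\pi$ so that it has weighted norm $1$. Carry out the construction of
Proposition~\ref{prop:adversary} with one isometry per block. The error in block $i$ is then at least
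$\rho^N\tau_i\norm w$, so the total error is at least $\rho^N$.
\end{proof}

\section{Optimal Linear Convergence of Function Values}\label{sec:values}

We return to \eqref{eq:problem}. In this section, \emph{constants} may depend on
$\mu,\nu,\ell_1,\ell_2,L$ and $p$, but not on $N$ or on the instance.

\begin{proposition}\label{prop:value}
There is a constant $C$ such that the output of \eqref{eq:method} satisfies
\[
|f(\hat x_N,\hat y_N)-f(x^*,y^*)|\le C\rho^{2N}\wnorm{z^0-z^*}^2\qquad(N\ge1).
\]
\end{proposition}

\begin{proof}
Let $R=\wnorm{z^0-z^*}$, and define
\begin{align*}
D_1&:=(g+\varphi)(\hat x_N)-(g+\varphi)(x^*)+\innp{K^*y^*,\hat x_N-x^*},\\
D_2&:=(h+\psi)(\hat y_N)-(h+\psi)(y^*)-\innp{Kx^*,\hat y_N-y^*}.
\end{align*}
Both numbers are nonnegative by \eqref{eq:opt}, and
\begin{equation}\label{eq:split}
f(\hat x_N,\hat y_N)-f(x^*,y^*)=D_1-D_2+\innp{K(\hat x_N-x^*),\hat y_N-y^*}.
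\end{equation}
Take $n=pN$ in \eqref{eq:slack}, so that $\tilde x=\hat x_N$. The vector
$\tilde s_1+\nabla\varphi(\hat x_N)$ is a subgradient of $g+\varphi$ at $\hat x_N$. Hence
\[
D_1\le\innp{\tilde s_1-s_1^*+\nabla\varphi(\hat x_N)-\nabla\varphi(x^*),\hat x_N-x^*}
\le\Delta_{pN,1}+(\mu+\ell_1)\norm{\hat x_N-x^*}^2 .
\]
In the same way, $D_2\le\Delta_{pN-p+1,2}+(\nu+\ell_2)\norm{\hat y_N-y^*}^2$. For $n\ge1$, both $b_n$ and
$\sinh^2(n\omega)$ are at least a positive constant times $e^{2n\omega}$. By Proposition~\ref{prop:upper},
each of the three terms in \eqref{eq:split} is therefore bounded in absolute value by a constant times
$\rho^{2N}R^2$.
\end{proof}

A method that only has to return a number need not locate the saddle-point. The next result shows that
this freedom does not improve the rate.

\begin{theorem}\label{thm:value}
There are constants $c,C>0$ such that, whenever $N\ge2$ and both spaces have dimension at least $3N+2$,
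\[
c\,\rho^{2N}\le\mathcal V_N\le C\rho^{2N}.
\]
\end{theorem}

\begin{proof}
For the upper bound, run \eqref{eq:method} from $z^0=0$ for $N-1$ rounds, use the last round to evaluate
$f(\hat x_{N-1},\hat y_{N-1})$, and apply Proposition~\ref{prop:value}.

For the lower bound, choose $\tau>0$, independently of $N$, such that
\begin{equation}\label{eq:scale}
\norm{\nabla\varphi_0(0)}^2/\mu+\norm{\nabla\psi_0(0)}^2/\nu\le1 .
\end{equation}
Given a method, take the instance of Proposition~\ref{prop:adversary}. Let $f$ be its saddle function and
$f^*=f(x^*,y^*)$, and let $\Pi_i$ be the projection of $\HH_i$ onto $U_iV_N$. Consider the two instances
\[
\mathcal I_1:=(g,h,\varphi\circ\Pi_1,\psi,K\Pi_1),\qquad
\mathcal I_2:=(g,h,\varphi,\psi\circ\Pi_2,\Pi_2K).
\]
By Proposition~\ref{prop:adversary}(ii), $U_i^*\Pi_iu=U_i^*u$ for every query point $u\in\HH_i$, and
$\Pi_i$ fixes every returned vector of $\HH_i$. The oracles of $\mathcal I_1$ and $\mathcal I_2$ thus give
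the same answers as those of the original instance. So the method returns the same number on both.

Both instances are admissible in the definition of $\mathcal V_N$. Indeed, let $\varphi',\psi'$ be the
smooth terms of one of them and $z'=(x',y')$ its saddle-point. Pair the optimality conditions with $z'$.
The coupling terms cancel, and monotonicity of the gradients gives
\[
\wnorm{z'}^2\le-\innp{\nabla\varphi'(0),x'}-\innp{\nabla\psi'(0),y'}\le\wnorm{z'} .
\]
The last inequality uses the Cauchy--Schwarz inequality and \eqref{eq:scale}.

The saddle function of $\mathcal I_1$ is $f(\Pi_1x,y)+\frac\mu2\norm{x-\Pi_1x}^2$. Its saddle value
$f_1^*$ is therefore the minimum over $U_1V_N$ of $x\mapsto\max_yf(x,y)$. This function is $\mu$-strongly
convex and attains its global minimum $f^*$ at $x^*$, whose distance to $U_1V_N$ is $\rho^N\norm{x^\circ}$.
Hence
\[
f_1^*\ge f^*+\tfrac\mu2\rho^{2N}\norm{x^\circ}^2 .
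\]
The same argument for the $\nu$-strongly concave function $y\mapsto\min_xf(x,y)$ shows that the saddle
value of $\mathcal I_2$ satisfies $f_2^*\le f^*-\frac\nu2\rho^{2N}\norm{y^\circ}^2$. On one of the two
instances, the error of the method is thus at least
\[
\tfrac12(f_1^*-f_2^*)\ge\tfrac14\bigl(\mu\norm{x^\circ}^2+\nu\norm{y^\circ}^2\bigr)\rho^{2N}. \qedhere
\]
\end{proof}

\end{document}
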